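# NONLINEAR APPROXIMATION OF RANDOM IMAGES WITH POISSON SECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a random function on the unit cube of $\mathbb R^d$, $d\ge2$, whose restriction to every line is $C^\beta$, $0<\beta\le2$, between the points of a Poisson process, with uniform bounds on the intensity and on each moment of the $C^\beta$ norms. Nothing is assumed about the geometry of the edges. We prove that $f$ can be approximated by adaptive piecewise polynomials with $N$ cells, or encoded on $N$ bits, with mean square error $O(N^{-\rho})$ for every $\rho<\min\{2\beta/d,\,2/(d-1)\}$. For $d=\beta=2$ this is the exponent known for images whose edges are assumed to be $C^2$ curves. Only the frequency of one, two, and three jumps on a short segment matters: bounds of Poisson size up to order $k=1,2,3$ give the edge exponent $(k+1)/(2d-2)$, and no code does better on the corresponding class. The full Poisson law does not raise the exponent further. We construct a two-valued function on the cube, with curved edges, whose sections are all exactly random telegraph signals and for which $2/(d-1)$ cannot be exceeded.

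**Key words.** nonlinear approximation, random field, Poisson process, image compression, wedgelets, integral geometry

**AMS subject classifications.** 41A46, 60G60, 60D05, 94A08

## 1. Introduction.

Let $f$ be a random function on $\Omega=[0,1]^d$. Divide $\Omega$ into dyadic cubes, cut some of them in two by a hyperplane, and call the resulting pieces *cells*. We denote by $\Sigma_N$ the set of functions which, for some such partition with at most $N$ cells, are polynomials of degree at most one in each variable on every cell. This is the wedgelet scheme of Donoho (1999), with polynomial pieces as in Willett and Nowak (2003). Its accuracy is measured by

$$\varepsilon(N)=E\Big(\inf_{g\in\Sigma_N}\|f-g\|_2^2\Big).\tag{1.1}$$

We also consider a quantity that refers to no particular scheme. A *code* assigns a finite binary word to each realization and a function $g$ to each word. We write $D(R)$ for the infimum of $E\|f-g\|_2^2$ over all codes of mean length at most $R$.

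For $d=1$, Cohen and d'Ales (1997) modeled a line of an image by a process which is smooth between the points of a Poisson process. They proved that the jumps do not slow down nonlinear wavelet approximation, and coding was later studied by Cohen, Daubechies, Guleryuz, and Orchard (2002). Cohen and d'Ales left open the passage to several variables, where the discontinuities are curves or surfaces. They suggested, from experiments, that the one-dimensional model should already predict what happens there.

The subsequent theory prescribed the geometry of the edges instead (Korostelev and Tsybakov (1993)). For a planar function which is $C^2$ away from $C^2$ curves, the squared error $N^{-2}$ is attained up to logarithms by wedgelet-type partitions, by curvelets (Candès and Donoho (2004)), and by bandelets (Le Pennec and Mallat (2005)), whereas wavelets give $N^{-1}$. In dimension $d$ the two exponents are $2/(d-1)$ and $1/(d-1)$. For these results and other degrees of smoothness, see Chandrasekaran et al. (2009), Kutyniok, Lemvig, and Lim (2012), and Grohs et al. (2016). The exponent $2/(d-1)$ also governs convex sets (Dudley (1974)), and Aurzada and Lifshits (2019) studied the coding of random unions of balls. In all these works, the regularity of the edges is a hypothesis.

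In this paper we show that the statistics of the jumps along lines can replace that hypothesis. Suppose that $f$ is bounded, with uniformly $C^\beta$ pieces along lines, $0<\beta\le2$. Suppose also that a segment of length $t$, in any direction, contains $j$ jumps with probability $O(t^j)$ for $j=1,\dots,k$, where $k\le3$. We obtain, with $N$ cells on average, the mean square error

$$C\big(N^{-2\beta/d}+N^{-s/(d-1)}(\log N)^3\big),\qquad s=\frac{k+1}2.\tag{1.2}$$

Thus single jumps give the wavelet exponent, pairs give the exponent of $C^{3/2}$ edges, and triples give that of $C^2$ edges. The edges are not assumed to be connected, closed, or finite in number. Each of the three exponents is optimal for its class among all codes, and the last remains optimal when the jumps on every line are exactly Poisson.

This last statement requires a new example. The fields with Poisson sections known to us, those of Switzer (1965), Arak and Surgailis (1989), and Nagel and Weiss (2005), have flat edges. We show that curved edges can be inserted in Switzer's model on $\Omega$ without changing the law of any section.

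The mechanism behind (1.2) is the following. When the resolution is doubled, the total curvature of an edge increases only at inflections, and an inflection is detected by the lines that cross the edge three times. The Poisson bound on triple crossings allows only a bounded increase per scale. Related principles are known in other settings. Sets with few double crossings are close to half-spaces (Cheeger, Kleiner, and Naor (2011), in the Heisenberg group). A plane curve meeting each line at most three times splits into boundedly many convex arcs (Bárány, Matoušek, and Pór (2016)). Our interpolation along lines that avoid the jumps follows an idea used by Rubinfeld and Sudan (1996) and by Chambolle, Conti, and Francfort (2016).

Section 2 describes the model. The curvature estimate is proved in section 3 and the approximation results in section 4. Section 5 contains the lower bounds, and section 6 discusses the case of images.

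## 2. Piecewise regular sections.

Fix $d\ge2$ and $0<\beta\le2$, and put $\gamma=\min(\beta,1)$. A real function $g$ on an interval is called *regular* if

$$|g|\le1,\qquad |g(t)-g(u)|\le|t-u|^\gamma,$$

and, when $\beta>1$, if moreover $|g'(t)-g'(u)|\le|t-u|^{\beta-1}$. Intervals may be open, closed, half-open, or reduced to a point.

We extend $f$ by zero outside $\Omega$. For a segment $\sigma$, parametrized by length, let $n(\sigma)$ be the least $n$ such that $\sigma$ is a disjoint union of $n+1$ intervals on which $f$ is regular. We put $n(\sigma)=\infty$ if there is no such $n$. Both $f$ and $n$ are assumed jointly measurable in the geometric and random variables. The number $n(\sigma)$ increases with $\sigma$. If $x_0,\dots,x_j$ lie on $\sigma$ in this order, then

$$|f(x_i)-f(x_{i-1})|>|x_i-x_{i-1}|^\gamma\ \text{ for all } i\quad\Longrightarrow\quad n(\sigma)\ge j.\tag{2.1}$$

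The statistics that we use are

$$V_j(t)=\sup_{|v|\le t}E\,\big|\{x\in\mathbb R^d:\ n([x,x+v])\ge j\}\big|.$$

For $k\in\{1,2,3\}$, we say that $f$ satisfies $(H_k)$ if

$$V_j(t)\le At^j,\qquad j=1,\dots,k,\tag{2.2}$$

for all $t>0$. It satisfies $(H_k)$ *down to the scale* $h$ if (2.2) holds for $t\ge h$. With $s=(k+1)/2$, and since $V_3\le V_2\le V_1$, we have in the same range

$$V_1(t)\le At,\qquad V_2(t)\le At^s,\qquad V_3(t)\le At^{2s-1}.\tag{2.3}$$

**LEMMA 1.** *Suppose that $P(n(\sigma)\ge j)\le(\mu t)^j$ for all $j\le k$, all $t\ge h$, and all segments $\sigma\subset\Omega$ of length at most $t$. Then $(H_k)$ holds down to the scale $h$, with $A=A(d,\mu)$.*

*Proof.* If $\sigma=[x,x+v]$ meets $\Omega$ and has $i$ endpoints outside it, then $n(\sigma)\le n(\sigma\cap\Omega)+i$. For $|v|\le t<1$, the corresponding points $x$ fill a volume at most $Ct^i$. Indeed, $x$ is within $Ct$ of a facet if $i=1$, and of a face of dimension $d-2$ if $i=2$. Summing over $i$ gives (2.2). For $t\ge1$, all the $x$ for which $\sigma$ meets $\Omega$ fill a volume at most $Ct$. □

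By a *chord* of a cube we mean its intersection with a line. We say that $f$ has *Poisson sections* if, for every chord $\sigma$ of $\Omega$, there are a homogeneous Poisson process on $\sigma$ and a random variable $B_\sigma\ge1$ with the following properties.

- The function $f/B_\sigma$ is regular on each interval cut out by the process, each point of the process being attached to one of the adjacent intervals.
- The intensities are bounded by a constant $\mu$, and $\sup_\sigma E(B_\sigma^p)<\infty$ for every $p<\infty$.

No independence between the pieces is required. The definition covers every field whose sections are the process of Cohen and d'Ales with Gaussian pieces and $C^\alpha$ autocorrelation, provided that $\beta<\alpha/2$. It also covers the fields whose sections are *telegraph signals*, which start from a fair random sign and change sign at the points of an independent Poisson process.

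Below, $C$ and $c$ denote positive constants that do not depend on the scales, on $N$, or on $R$.

## 3. Curvature of the edges.

Choose a coordinate axis, call it vertical, and write $x=(w,y)\in\mathbb R^{d-1}\times\mathbb R$. A vertical segment $I$, or *column*, has a *step* at the interior height $u$ if $n(I)=1$ and the limits $a$ and $b$ of $f$ from below and from above at $u$ are different. We call $(a,b)$ the *values* of the step and $|a-b|$ its *contrast*. A column has at most one step. If $\theta\ge|I|^\gamma$, then $f$ is within $\theta$ of $a$ below $u$ and within $\theta$ of $b$ above $u$.

We first show that an edge can be continued as long as double crossings are rare.

**LEMMA 2.** *Let $t>0$, $w_0\ne w_1$, and $w_2=w_1+\lambda(w_1-w_0)$ with $\Lambda^{-1}\le\lambda\le\Lambda$. Let $I_i=\{w_i\}\times Y$ be columns with $n(I_i)\le1$, and let $\theta\ge\operatorname{diam}(I_0\cup I_1\cup I_2)^\gamma$. Suppose that $I_0$ and $I_1$ have steps at $u_0$ and $u_1$, with values $(a_0,b_0)$ and $(a_1,b_1)$ and contrasts larger than $6\theta$. Put $u^*=u_1+\lambda(u_1-u_0)$, and suppose that $Y$ contains all points within $5\Lambda t$ of $u_0$, $u_1$, and $u^*$.*

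*Let $\sigma(q,r)$ be the segment from $I_0$ to $I_2$ through $(w_1,u_1+q)$ and $(w_2,u^*+r)$, and assume that*

$$\big|\{(q,r):\ |q|\le2t,\ |r|\le t,\ n(\sigma(q,r))\ge2\}\big|<\frac{t^2}{8\Lambda}.\tag{3.1}$$

*Then $I_2$ has a step within $t$ of $u^*$. If $(a_2,b_2)$ are its values, then $|a_i-a_1|\le3\theta$ and $|b_i-b_1|\le3\theta$ for $i=0,2$.*

*Proof.* The segment $\sigma(q,r)$ starts at the height $u_0+p$, where $p=((1+\lambda)q-r)/\lambda$ and $|p|\le5\Lambda t$. The signs of $p$ and $q$ select values $v_0\in\{a_0,b_0\}$ and $v_1\in\{a_1,b_1\}$. If $n(\sigma(q,r))\le1$, then (2.1) shows that

$$|v_0-v_1|>3\theta\quad\Longrightarrow\quad|f(w_2,u^*+r)-v_1|\le2\theta.\tag{3.2}$$

By (3.1), there is $r\in(t/2,t)$ for which the $q$ with $n(\sigma(q,r))\ge2$ have measure less than $t/(4\Lambda)$. The points $0$ and $r/(1+\lambda)$ cut $(-2t,2t)$ into three intervals, each at least that long. Hence (3.2) applies, at the same point $x^+=(w_2,u^*+r)$, to the three pairs $(a_0,a_1)$, $(a_0,b_1)$, and $(b_0,b_1)$.

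One of $a_0,b_0$ differs from $b_1$ by more than $3\theta$, so that $|f(x^+)-b_1|\le2\theta$. It follows that $|a_0-a_1|\le3\theta$, since otherwise (3.2) would give $|a_1-b_1|\le4\theta$. In the same way, some $r\in(-t,-t/2)$ yields a point $x^-$ with $|f(x^-)-a_1|\le2\theta$, and shows that $|b_0-b_1|\le3\theta$.

Since $|f(x^+)-f(x^-)|>2\theta$, the column $I_2$ has a step between $x^-$ and $x^+$. Its values are within $\theta$ of $f(x^-)$ and $f(x^+)$. □

Next, inflections produce triple crossings.

**LEMMA 3.** *Let $u_{-2},\dots,u_2$ be real numbers, let $d_i=u_{i+1}-2u_i+u_{i-1}$ for $|i|\le1$, and put*

$$m=\min\big\{\max_i d_i^+,\ \max_i d_i^-\big\}.\tag{3.3}$$

*There is a set of pairs $(p,q)$, of area at least $m^2/32$, for which $u_i-p-qi$ has strictly alternating signs at four of the five indices. These pairs satisfy $|p-u_0|\le m$ and $|q|\le m+\max_i|u_{i+1}-u_i|$.*

*Proof.* Assume that $m>0$ and write $\ell(i)=p+qi$. We may change $i$ into $-i$, change the sign of $u$ and $\ell$, and subtract the same affine function from both.

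If $|d_0|\ge m$, we can assume that $d_0\ge m$, $d_1\le-m$, and $u_0=u_1=0$. Then $u_{-1}\ge m$ and $u_2\le-m$. Every $\ell$ with $0<\ell(0)<m/3$ and $-m/3<\ell(1)<0$ gives alternating signs at $-1,0,1,2$.

If $|d_0|<m$, we can assume that $d_{-1}\ge m$, $d_1\le-m$, and $u_{-1}=u_1=0$. Then $|u_0|<m/2$, $u_{-2}>m/2$, and $u_2<-m/2$. Every $\ell$ with $0<\ell(-1)<m/4$ and $-m/4<\ell(1)<0$ gives alternating signs at $-2,-1,1,2$.

The two areas are $m^2/9$ and $m^2/32$. The bounds on $p$ and $q$ follow by restoring the affine function. □

We can now define a total curvature without assuming that there are curves. Fix $M\ge3$, $K=20M$, and a unit vector $e\in\mathbb R^{d-1}$. A *$t$-triple above $w$* is a triple $(u_{-1},u_0,u_1)$ with $|u_{\pm1}-u_0|\le2Mt$ such that, for $i=-1,0,1$, the column

$$\{w+ite\}\times[u_0-Kt,u_0+Kt]$$

has a step at $u_i$. Its contrast is the least of the three contrasts. Its *slopes* and its *turning* are

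$$\xi_-=\frac{u_0-u_{-1}}t,\qquad\xi_+=\frac{u_1-u_0}t,\qquad\kappa=|\Psi(\xi_+)-\Psi(\xi_-)|,$$

where $\Psi(\xi)=\max\{-M,\min\{\xi,M\}\}$. We put

$$T(t,\eta)=\frac1t\,E\int\sum\kappa\;dw,\tag{3.4}$$

the sum running over the $t$-triples above $w$ of contrast at least $\eta$. For a smooth edge of moderate slope, $T$ approximates the total variation of the slope in the direction $e$.

A triple is determined by $w$ and by its center $u_0$, and two centers above the same $w$ are at least $Kt$ apart. For $u_0-t<y<u_0$, the column $\{w\}\times[y,y+t]$ has $n\ge1$. Consequently

$$E\int\#\{t\text{-triples above }w\}\,dw\le\frac{V_1(t)}t\le A,\tag{3.5}$$

which gives the trivial bound $T(t,\eta)\le C/t$. For $k=3$, the next theorem replaces $1/t$ by a logarithm.

**THEOREM 1.** *Let $0<t\le1$ and $0<\eta\le1$. If $(H_k)$ holds down to the scale $t$, then*

$$T(t,\eta)\le C\big(\eta^{-1/\gamma}+t^{s-2}\log(2/t)\big),\tag{3.6}$$

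*where $C$ depends only on $A$, $M$, and $\gamma$.*

*Proof.* Put $\theta=\theta_t=(7Kt)^\gamma$. We shall prove that

$$T(t,\eta)\le T(2t,\eta-12\theta)+Ct^{s-2}\qquad\text{if }\eta\ge30\theta.\tag{3.7}$$

Denote by $S(w,p,q)$ the segment $\{(w+\tau te,\,p+\tau q):|\tau|\le3\}$. Call a triple *clean* if the following two conditions hold.

- The seven columns $\{w+ite\}\times[u_0-3Kt,u_0+3Kt]$, $|i|\le3$, have $n\le1$.
- The pairs $(p,q)$ with $|p-u_0|\le Kt$, $|q|\le Kt$, and $n(S(w,p,q))\ge2$ have area less than $t^2/8$.

*Triples that are not clean.* Define

$$\Phi(w,y)=\sum_{|i|\le3}\mathbf 1\big\{n(\{w+ite\}\times[y-4Kt,y+4Kt])\ge2\big\}+t^{-2}\iint_{|p-y|,|q|\le2Kt}\mathbf 1\big\{n(S(w,p,q))\ge2\big\}\,dp\,dq.$$

Fubini's theorem gives $E\int\Phi\le CV_2(Ct)\le Ct^s$. If a triple is not clean, then $\Phi(w,y)\ge1/8$ for $|y-u_0|\le t$, and these intervals are disjoint for distinct triples. Since $\kappa\le2M$, such triples contribute at most $Ct^{s-2}$ to $T(t,\eta)$.

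*Continuation.* Consider a clean triple with contrast at least $\eta$ and $\kappa\ne0$. Lemma 2, with $\Lambda=1$, gives $|\xi_+-\xi_-|\le1$. Since $\Psi$ is constant on each side of $[-M,M]$, we get $|\xi_\pm|\le M+1$. Two further applications of the lemma on each side produce steps $u_{-3},\dots,u_3$ in the seven columns. All their slopes are at most $M+3\le2M$ in modulus, and all their contrasts are at least $\eta-12\theta$. The segments used in these applications lie in segments $S(w,p,q)$ with $|q|\le3Mt$ and $|p-u_0|\le Kt$, and the change of parameters preserves area. Thus (3.1) does follow from cleanness.

Call $(u_{-2},\dots,u_2)$ a *chain above $w$* if

- its three consecutive triples are $t$-triples above $w-te$, $w$, and $w+te$;
- $(u_{-2},u_0,u_2)$ is a $2t$-triple above $w$;
- the five contrasts are at least $\eta-12\theta$, and the corresponding values of adjacent steps differ by at most $3\theta$.

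A chain is determined by $w$ and $u_0$. We have shown that our clean triple is the left triple of a chain above $w+te$, the middle triple of a chain above $w$, and the right triple of a chain above $w-te$.

*Comparison of the two scales.* With $\bar\xi=(\xi_-+\xi_+)/2$, write $\kappa=\kappa^-+\kappa^+$, where $\kappa^\pm=|\Psi(\xi_\pm)-\Psi(\bar\xi)|$. To a chain with slopes $\xi_1,\dots,\xi_4$ we attach the number

$$\kappa^+(\text{left triple})+\kappa(\text{middle triple})+\kappa^-(\text{right triple}).\tag{3.8}$$

This is the variation of the sequence

$$\Psi\Big(\frac{\xi_1+\xi_2}2\Big),\quad\Psi(\xi_2),\quad\Psi(\xi_3),\quad\Psi\Big(\frac{\xi_3+\xi_4}2\Big).$$

In the notation of Lemma 3, its three increments are zero or have the signs of $d_{-1},d_0,d_1$, and their moduli are at most $|d_i|/t$. The modulus of their sum is the turning of the $2t$-triple. Hence (3.8) exceeds this turning by at most $6m/t$.

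Each clean triple with $\kappa\ne0$ and contrast at least $\eta$ contributes $\kappa^++\kappa+\kappa^-=2\kappa$ to its three chains. By the translation invariance of $dw$,

$$2tT(t,\eta)\le2tT(2t,\eta-12\theta)+\frac6t\,E\int\sum_{\text{chains}}m\;dw+Ct^{s-1}.\tag{3.9}$$

*Inflections.* Take a chain and a pair $(p,q)$ given by Lemma 3. We have $m\le4Mt$, so that $|p-u_0|\le4Mt$ and $|q|\le6Mt$. The segment $S(w,p,q)$ therefore meets the five columns within $16Mt<Kt$ of the height $u_0$. At four of these points it passes alternately above and below the steps. There $f$ is alternately within $7\theta$ of the two values of the central step, whose contrast is at least $18\theta$. By (2.1), $n(S(w,p,q))\ge3$.

Distinct chains above $w$ give disjoint sets of pairs $(p,q)$, since their centers are at least $Kt$ apart. Hence

$$\frac1{32}\,E\int\sum_{\text{chains}}m^2\,dw\le12Mt\;V_3(7Kt)\le Ct^{2s}.$$

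The Schwarz inequality and (3.5) give $E\int\sum m\,dw\le Ct^s$, and (3.7) follows from (3.9).

*Iteration.* Let $t_0=c\eta^{1/\gamma}\le1$, with $c$ so small that $42\sum_{i\ge0}\theta_{2^{-i}t_0}\le\eta$. Apply (3.7) at those of the scales $t,2t,4t,\dots$ that are less than $t_0$. Its condition on the contrast holds at each stage. At the first scale that is at least $t_0$, the trivial bound gives $C\eta^{-1/\gamma}$. There are at most $\log_2(2/t)$ stages, each of which costs at most $Ct^{s-2}$. □

## 4. Nonlinear approximation.

All dyadic cubes are taken in $\Omega$, and $Q^*$ denotes the closed cube concentric with $Q$ and three times as large. In this section, chords are parallel to the axes.

**LEMMA 4.** *There is $c_0=c_0(d)>0$ such that the following holds for every cube $Q$ of side $t$.*

(i) *Suppose that for each axis, apart from a proportion $2c_0$ of the chords of $Q^*$, $f$ is bounded by $1$ and has oscillation at most $\omega$ on the open chord. Then there is a constant $a_Q\in[-1,1]$ such that $|f-a_Q|\le d\omega$ on $Q^*$, outside a set of measure $t^d/2$.*

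(ii) *Suppose that for each axis, at most a proportion $c_0$ of the chords of $Q^*$ have $n\ge1$. Then there is a polynomial $p_Q$, of degree at most one in each variable, such that $|f-p_Q|\le Ct^\beta$ on $Q^*$, outside a set of measure $t^d/2$.*

*Proof.* For (ii), let $P_i$ be linear interpolation in the $i$th variable at two independent nodes, uniform in the first and last thirds of the side of $Q^*$. On a chord where $f$ is regular, $|f-P_if|\le Ct^\beta$. We have

$$f-P_1\cdots P_df=\sum_{i=1}^dP_1\cdots P_{i-1}(f-P_if).\tag{4.1}$$

At a point $x$, the right side is a combination, with bounded coefficients, of fewer than $2^d$ interpolation errors on chords. If $x$ is uniform in $Q^*$, each of these chords has a density at most $3^d$ with respect to the uniform law. Thus (4.1) is $O(t^\beta)$ except with probability $C(d)c_0$. It remains to fix suitable nodes and to take $c_0$ small. For (i), use the same identity, $P_i$ being evaluation at a single uniform node. □

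A cube satisfying the hypothesis of (ii) will be called *calm*.

Let $h$ be a small dyadic number, and assume $(H_k)$ down to the scale $h$. By monotonicity of $V_j$, it also holds down to any fixed fraction of $h$, with another constant. For dyadic cubes $Q$ of side $h$, we call *defect*, and denote by $\pi_Q$, any nonnegative quantity such that

$$E\sum_Qh^d\pi_Q\le Ch^s.\tag{4.2}$$

Its meaning may change from line to line. By (2.3), an example is

$$h^{-d}\,\big|\{x:\ \operatorname{dist}(x,Q)\le Ch,\ n([x,x+v])\ge2\}\big|,\qquad|v|\le Ch,\tag{4.3}$$

and so is the average of (4.3) over a fixed distribution of $v$. The proportion of the chords with $n\ge2$ in a box around $Q$, with sides fixed multiples of $h$, is also a defect. Indeed, each such chord lies in $[x,x+v]$ for a fixed $v$ and for all $x$ in an interval of length $h$.

Suppose that $|f-a|\le\omega$ on $Q^*$ outside a set of measure $h^d/2$. For $x\in Q$, both points $x\pm v$ avoid this set for at least half of the $v\in[-h,h]^d$. If $|f(x)-a|>\omega+(\sqrt d\,h)^\gamma$, then (2.1) gives $n([x-v,x+v])\ge2$ for all these $v$. Hence

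$$\int_Q\min\{|f-a|^2,1\}\le Ch^d(\omega^2+h^{2\gamma}+\pi_Q).\tag{4.4}$$

The next lemma also covers the cubes that contain an edge.

**LEMMA 5.** *On each dyadic cube $Q$ of side $h$ there is a function $g_Q$, bounded by $1$ and constant on each side of a hyperplane, such that*

$$E\sum_Q\int_Q\min\{|f-g_Q|^2,1\}\le C\big(h^{2\gamma}+h^s\log(1/h)\big).\tag{4.5}$$

*Proof.* Place the origin at the center of $Q$. A constant $\Lambda=\Lambda(d)\ge1$ will be fixed below. Put $Y=[-10\Lambda h,10\Lambda h]$ and $\theta=(20\sqrt d\,\Lambda h)^\gamma$.

Suppose that, for some axis, more than a proportion $c_0$ of the chords of $Q^*$ have $n\ge2$. We then *discard* $Q$, which means that we take $g_Q=0$. The error is at most $h^d\le h^d\pi_Q$.

Suppose next that $Q$ is not discarded and that, for each axis, at most a proportion $c_0$ of the chords have a step of contrast larger than $6\theta$. Then Lemma 4(i) applies with $\omega=8\theta$, and (4.4) gives the required estimate with $g_Q=a_Q$.

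In the remaining case, choose as vertical an axis for which the last proportion exceeds $c_0$. Let $B$ and $B^*$ be the bases of $Q$ and $Q^*$. The set $G$ of those $w\in B^*$ whose chord has a step of contrast larger than $6\theta$ satisfies $|G|\ge c_0h^{d-1}$.

Let $w_2=w_1+\lambda(w_1-w_0)$ with $\Lambda^{-1}\le\lambda\le\Lambda$. For $(y_1,y_2)\in Y^2$, consider the segment above $[w_0,w_2]$ through $(w_1,y_1)$ and $(w_2,y_2)$. Call $(w_0,w_1,w_2)$ *spoiled* if this segment has $n\ge2$ for a set of pairs of area at least $h^2/(8\Lambda)$, or if one of the columns $\{w_i\}\times Y$ has $n\ge2$. If it is not spoiled and $w_0,w_1\in G$, then Lemma 2 applies with $t=h$.

Once the differences $w_i-w_2$ and $y_1-y_2$ are fixed, these segments have the form $[x,x+v]$ with $v$ fixed and $|v|\le Ch$. By (4.3) and Markov's inequality, the proportion of spoiled configurations in each of the two families below is therefore a defect.

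*The two values.* Consider the configurations $(w_0,w_1,2w_1-w_0)$ with $w_0,w_1\in B^*$. If the spoiled pairs $(w_0,w_1)$ have measure more than $(c_0h^{d-1})^2/2$, we discard $Q$, again at the cost $h^d\pi_Q$. Otherwise there is $w_0\in G$ for which at least half of the $w_1\in G$ give an unspoiled configuration. Call this half $G'$, and let $(a,b)$ be the values of the step above $w_0$. By Lemma 2, the steps above $G'$ have values within $3\theta$ of $(a,b)$.

*The edge is a graph.* For $w\in B$ and a unit vector $e\in\mathbb R^{d-1}$, put $G_e=\{r>0:w+re\in G'\}\subset(0,3\sqrt d\,h)$. Polar coordinates give $\int|G_e|\,de\ge ch$. By the Schwarz inequality, the $(e,r_0,r_1)$ with $r_1<r_0$ both in $G_e$ have measure at least $ch^2$. This remains true, with $c/2$, under the constraints

$$r_1\ge\delta h,\qquad r_0-r_1\ge\delta h,\qquad r_0\le3\sqrt d\,h,\tag{4.6}$$

if $\delta=\delta(d)$ is small. We fix $\Lambda=3\sqrt d/\delta$.

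Our second family consists of all $(w+r_0e,w+r_1e,w)$ with $w\in B$ and (4.6). Its spoiled members have measure at most $h^{d+1}\pi_Q$. Hence, outside a set of $w\in B$ of measure $h^{d-1}\pi_Q$, some unspoiled member has its first two points in $G'$. Lemma 2 then shows that $\{w\}\times Y$ has a step, at a height $u(w)$, with values within $6\theta$ of $(a,b)$.

Call $w$ *good* if this holds and if the longer column $\{w\}\times[-K'h,K'h]$ has $n\le1$, where the constant $K'$ is fixed below. The other points of $B$ have measure at most $h^{d-1}\pi_Q$, and we set $u=0$ there. Above a good point, $f$ is within $7\theta$ of $a$ below $u(w)$ and within $7\theta$ of $b$ above it, throughout $Q$.

If $|a-b|\le24\theta$, we take $g_Q=a$, with error at most $Ch^d(h^{2\gamma}+\pi_Q)$. Otherwise let $\eta$ be the power of $2$ with $\eta\le|a-b|/2<2\eta$. Then $h^\gamma\le\eta\le1$, and the steps above good points have contrast at least $\eta$. Given an affine function $\ell$, let $g_Q$ be $a$ below its graph and $b$ above it. We obtain

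$$\int_Q\min\{|f-g_Q|^2,1\}\le Ch^d(h^{2\gamma}+\pi_Q)+C\eta^2\|u-\ell\|_{L^1(B)}.\tag{4.7}$$

*The graph is nearly affine.* We use Whitney's inequality with the averaged modulus of smoothness (Brudnyi (1970), DeVore and Popov (1988)):

$$\min_\ell\|u-\ell\|_{L^1(B)}\le Ch^{1-d}\iint_{w\pm z\in B}|u(w+z)-2u(w)+u(w-z)|\,dw\,dz.\tag{4.8}$$

The region $|z|<\delta'h$ contributes at most $C\delta'^{\,d-1}$ times the left side. For a small $\delta'=\delta'(d)$ it can thus be omitted, at the price of doubling $C$. The region where one of $w$, $w\pm z$ is not good contributes at most $h^d\pi_Q$.

Now fix $M=20\Lambda/\delta'$ and $K'=10\Lambda+20M\sqrt d$. In the remaining region, $(u(w-z),u(w),u(w+z))$ is a $|z|$-triple in the direction $z/|z|$, with contrast at least $\eta$ and slopes in $[-M,M]$. The integrand of (4.8) is therefore equal to $|z|\kappa$.

A given triple is used by a bounded number of cubes. We sum over the cubes, the $d$ axes, and the dyadic $\eta\in[h^\gamma,1]$, and we apply Theorem 1. Apart from defects, the last terms of (4.7) have a total expectation at most

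$$Ch^2\sum_\eta\eta^2\big(\eta^{-1/\gamma}+h^{s-2}\log(1/h)\big).$$

Since $\eta^{2-1/\gamma}\le\eta^{1/\gamma}h^{2\gamma-2}$, this proves (4.5). □

**THEOREM 2.** *Let $k\in\{1,2,3\}$ and $s=(k+1)/2$. Suppose that $|f|\le1$ and that $(H_k)$ holds. For $N\ge2$ there is an approximation $g$, of the type described in section 1 and with at most $N$ cells on average, such that*

$$E\|f-g\|_2^2\le C\big(N^{-2\beta/d}+N^{-s/(d-1)}(\log N)^3\big).\tag{4.9}$$

*Moreover, for $R\ge2$,*

$$D(R)\le CR^{-\min\{2\beta/d,\ s/(d-1)\}}(\log R)^5.\tag{4.10}$$

*The constants depend only on $d$, $\beta$, and $A$.*

*Proof.* Let $h\le H\le1$ be dyadic. Start from the uniform grid of side $H$. Subdivide a cube of side larger than $h$ whenever it contains, or is, a dyadic cube of side at least $h$ that is not calm. Let $Z_t$ be the number of dyadic cubes of side $t$ that are not calm. Even if every final cube is cut in two, the number of cells is at most

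$$2H^{-d}+C\log(1/h)\sum_{h\le t\le H}Z_t.\tag{4.11}$$

Furthermore, $E(Z_t)\le Ct^{-d}V_1(6t)\le Ct^{1-d}$.

If a final cube $Q$ is not calm, it has side $h$, and we take $g=g_Q$ from Lemma 5. In any other final cube $Q_0$, all dyadic subcubes of side at least $h$ are calm, and we take $g=p_{Q_0}$.

To estimate the error in this second case, recall that a polynomial of bounded degree which is bounded by $1$ on half the measure of a cube is bounded by $C$ on the cube. If $Q'$ is a child of a cube $Q$ of side $t$ and both are calm, Lemma 4 thus gives $|p_Q-p_{Q'}|\le Ct^\beta$ on $Q'^*\subset Q^*$. In the same way, $|p_Q-a_Q|\le Ch^\gamma$ on a calm cube of side $h$. Summing over the scales, we get $|g-a_Q|\le C(H^\beta+h^\gamma)$ on every $Q\subset Q_0$ of side $h$, and we apply (4.4).

Since $h^{2\gamma}\le H^{2\beta}+h^2$, we conclude that

$$|g|\le C,\qquad E\int_\Omega\min\{|f-g|^2,1\}\le C\big(H^{2\beta}+h^s\log(1/h)\big).\tag{4.12}$$

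So far we have used $(H_k)$ only down to the scale $h$, and we have not used $|f|\le1$. For large $N$, choose $H^{-d}$ comparable to a small multiple of $N$, and $h^{1-d}$ comparable to a small multiple of $N/\log N$. This proves (4.9). For bounded $N$, take $g=0$.

The subdivision can be encoded with $O(1)$ bits per cell. Rounding the polynomial coefficients and the hyperplane parameters to precision $N^{-2}$, in local coordinates, costs $O(\log N)$ bits per cell. It changes $g$ by $O(N^{-2})$ in squared norm. Taking $N$ of order $R/\log R$ gives (4.10). □

For Poisson sections, the number of cells can be fixed in advance and $f$ need not be bounded.

**THEOREM 3.** *Suppose that $f$ has Poisson sections, and let $\rho<\min\{2\beta/d,\ 2/(d-1)\}$. Then*

$$\varepsilon(N)\le CN^{-\rho}\qquad\text{and}\qquad D(R)\le CR^{-\rho}.\tag{4.13}$$

*The second bound is attained by codes of fixed length.*

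*Proof.* Let $\tau>0$ be small and put $W=N^\tau$. We apply the preceding construction to $f/W$, to which $n$ now refers. The probability that $B_\sigma>W$ decreases faster than any power of $N$, uniformly in $\sigma$. For a segment in $\Omega$ of length at most $t$, we thus have $P(n\ge j)\le(\mu t)^j+CN^{-3}$. By Lemma 1, $(H_3)$ holds down to the scale $1/N$, with a constant independent of $N$.

Take $H^{-d}$ comparable to a small multiple of $N$, and $h^{1-d}$ comparable to $N^{1-2\tau}$. Let $\sigma_{i,w}$, $w\in[0,1]^{d-1}$, be the chords of $\Omega$ parallel to the $i$th axis, and put

$$X=\sum_{i=1}^d\int\min\{n(\sigma_{i,w})+2,\ 1/h\}\,dw.$$

A line meets at most $C/t$ of the cubes $Q^*$ with $Q$ of side $t$, and each of its break points lies in a bounded number of them. Hence $Z_t\le CXt^{1-d}$ for $t\ge h$. By Jensen's inequality, every moment of $X$ is bounded independently of $N$.

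For large $N$, (4.11) is therefore at most $N$ outside the event $X>N^\tau$, which has probability $O(N^{-4})$. On this event we approximate $f$ by zero, at a cost $O(N^{-2})$ by the Schwarz inequality. Elsewhere we use $Wg$, for which

$$|f-Wg|^2\le CW^2\min\{|f/W-g|^2,1\}+Cf^2\mathbf 1_{\{|f|>W\}}.$$

The last term has expectation $O(N^{-2})$. We now apply (4.12) with $s=2$ and take $\tau$ small enough. The encoding used for Theorem 2 takes at most $CN\log N$ bits for every realization. □

## 5. Optimality for data compression.

The exponent $2\beta/d$ is the classical one for $C^\beta$ functions without edges. We show here that the edge exponents are also optimal. The first step is the standard hypercube argument (see Donoho (2001)).

**LEMMA 6.** *Suppose that there is an event of probability $p>0$ with the following property. For each large $j$, conditionally on this event and on suitable auxiliary variables,*

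$$f=f_0+\sum_{i=1}^m\zeta_i\phi_i,\qquad m\ge c2^{j(d-1)},\qquad\|\phi_i\|_2^2\ge a_j^2:=cj^{-2}2^{-j(s+d-1)},$$

*where the $\zeta_i$ are independent fair signs and the $\phi_i$ have disjoint supports. Then, for $R\ge2$,*

$$D(R)\ge cR^{-s/(d-1)}(\log R)^{-2}.\tag{5.1}$$

*Proof.* For a fixed $g$, each $i$ with $\zeta_i\langle g-f_0,\phi_i\rangle\le0$ contributes at least $a_j^2$ to $\|f-g\|_2^2$. By Hoeffding's inequality, $\|f-g\|_2^2<ma_j^2/4$ has conditional probability at most $e^{-m/8}$. Except with probability $p/2$, a code of mean length at most $R$ uses one of at most $2^{2R/p+1}$ words. We can choose $j$, with $2^{j(d-1)}$ of order $R$, so that $2^{2R/p+1}e^{-m/8}\le1/4$. The error is then at least $ma_j^2/4$ with probability at least $p/4$. □

Fix a nonzero smooth function $\varphi\ge0$ supported in $(0,1)^{d-1}$. With independent fair signs $\zeta_{j,i}$, put

$$\psi_s(w)=\epsilon\sum_{j\ge j_0}j^{-2}2^{-sj}\sum_{i\in\{0,\dots,2^{j-j_0}-1\}^{d-1}}\zeta_{j,i}\,\varphi(2^jw-i).\tag{5.2}$$

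Then $\|\psi_s\|_{C^s}\le C\epsilon$. Given a small ball centered at the origin, take $j_0$ large and $\epsilon$ small, and add $\psi_s$ to the function whose graph is the upper half of the sphere. This defines a random body $U_s$ with uniformly $C^s$ boundary.

Once the other levels are fixed, the signs of level $j$ act on disjoint regions of volume $cj^{-2}2^{-j(s+d-1)}$. Lemma 6 thus applies to the indicator of a copy of $U_s$ placed in $\Omega$ by an independent similarity of ratio at least one.

**THEOREM 4.** *For $k=1,2,3$, there is a random function with values in $\{0,1\}$ that satisfies $(H_k)$, and (5.1) with $s=(k+1)/2$.*

*Proof.* Let $f$ be the indicator of $U_s$, rotated uniformly at random and centered in $\Omega$. Let $\vartheta$ be the angle between a vector $v$, $|v|\le t$, and the tangent plane at a boundary point. The $x$ for which $[x,x+v]$ meets a given part of the boundary fill a volume at most $t\int\sin\vartheta\,dS$, the integral being taken over that part. Hence $V_1(t)\le Ct$.

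If $n([x,x+v])\ge2$, the segment is tangent to the boundary or meets it twice. It then meets it at a point where $\sin\vartheta\le Ct^{s-1}$. Averaging over the rotation, we get $V_3(t)\le V_2(t)\le Ct^{1+2(s-1)}=Ct^k$. Together with $V_2\le V_1$, this gives $(H_k)$. Lemma 6 gives (5.1). □

One could expect the exact Poisson law to be much more restrictive than $(H_3)$. As far as the exponent is concerned, it is not.

**THEOREM 5.** *For every $d\ge2$ and $\mu>0$, there is a random function $f:\Omega\to\{-1,1\}$ whose restriction to every chord of $\Omega$, in any direction, is a telegraph signal of intensity $\mu$, and such that*

$$D(R)\ge cR^{-2/(d-1)}(\log R)^{-2},\qquad R\ge2.\tag{5.3}$$

*With positive probability, its edge is a closed $C^2$ hypersurface of positive curvature.*

*Proof.* We shall build a mixture of convex sets whose pairs of crossings with a line are distributed like those of two independent hyperplanes. We then substitute this mixture into the Poisson hyperplane model.

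*Chord measures.* The measures $\nu$ on convex sets used below are invariant under rigid motions. On a fixed line, almost every set that meets the line cuts out a nondegenerate interval $[x,x+t]$. By invariance, the image of $\nu$ has the form $dx\,\chi(dt)$, where the *chord measure* $\chi$ does not depend on the line.

Let $\mathcal D_r\nu$ be $r^2$ times the image of $\nu$ under the dilation of ratio $r$. Its chord measure is $r$ times the image of $\chi$ under $t\mapsto rt$. In particular, $\mathcal D_r$ changes a chord density $F(t)$ into $F(t/r)$.

*Prisms.* Fix a triangle containing a disc of diameter one, and take its product with $\mathbb R^{d-2}$. Translate this prism according to Lebesgue measure in the plane of the triangle, and then rotate it uniformly. Call the resulting measure $\nu_\triangle$.

The chords of a triangle in a given direction have lengths uniformly distributed between zero and the longest one, which is at least $1$. The same holds for the prism in almost every direction. Thus $\nu_\triangle$ has the chord density

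$$\int\mathbf 1_{\{t<r\}}\,\omega(dr),\tag{5.4}$$

where $\omega$ is a nonzero measure on $[1,\infty)$. Its first moment is the total mass of the chord measure, and is finite.

*Curved bodies.* Choose $r_1$ with $\omega([1,r_1])>0$. Take the body $U_2$ so small that $2r_1U_2$ lies in the ball of radius $1/4$. For small $\epsilon$ in (5.2), it is convex, with curvatures between two fixed positive constants. A ball of fixed radius $\varrho$ therefore rolls freely inside it.

Let $\nu_U$ be the measure obtained from $U_2$ by uniform rotation and Lebesgue translation. A line entering the body at an angle $\vartheta$ has a chord of length at least $2\varrho\sin\vartheta$. Since the lines of a given direction have the measure $\sin\vartheta\,dS$, we get

$$\chi_U((0,t])\le Ct^2.\tag{5.5}$$

Let $\phi\ge0$ be smooth, nonzero, and supported in $(1,2)$. The measure $\nu_1=\int\mathcal D_r\nu_U\,\phi(r)\,dr/r$ has the chord density

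$$F_1(t)=\int\phi(t/u)\,u^{-1}\chi_U(du).$$

Only $t/2<u<t$ contributes, so that (5.5) gives $F_1(t)\le Ct$ and $|F_1'(t)|\le C$.

Put $L=\sqrt d$. Balls of radius $\varrho'$ have a chord density proportional to $t(\varrho'^2-t^2/4)^{(d-3)/2}$. For large $\varrho'$, its derivative is positive on $[0,L]$. Adding a large multiple of the invariant measure on these balls to $\nu_1$, we obtain a measure $\nu_0\ge\nu_1$ whose chord density $F$ satisfies $0\le F'\le C$ on $(0,L]$.

*The mixture.* Define

$$\nu=\int\mathcal D_r\nu_0\;\omega(dr)+\int_0^L\mathcal D_u\nu_\triangle\;F'(u)\,du.\tag{5.6}$$

For $t\le L$ and $r\ge1$ we have $t/r\le L$. By (5.4), the chord density of $\nu$ at $t$ is

$$\int\Big(F(t/r)+\int_{t/r}^LF'(u)\,du\Big)\,\omega(dr)=F(L)\,\omega([1,\infty)),\tag{5.7}$$

which does not depend on $t$.

We now restrict $\nu$ to the sets whose boundary meets $\Omega$. These have mass $O(r)$ under $\mathcal D_r\nu_0$ for $r\ge1$, and mass $O(1)$ under $\mathcal D_u\nu_\triangle$ for $u\le L$. The restricted measure is therefore finite.

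*The substitution.* Consider a finite measure on configurations that cross a chord $\sigma$ of $\Omega$ at most twice. Its image on the sets of crossing points is a linear function of three data: the total mass, the intensity of crossings, and the density of pairs of crossings. Indeed, the last gives the two-point part. The intensity, minus the marginals of the two-point part, gives the one-point part. The total mass then gives the rest.

For $\nu$, the intensity is constant by invariance and the pair density is constant by (5.7). Neither depends on $\sigma$.

Let $\Pi$ be the law of the hyperplanes meeting $\Omega$ in a stationary isotropic Poisson hyperplane process, normalized to have intensity $\mu$ on lines. Let $\Pi_j$ be its restriction to the event that there are exactly $j$ hyperplanes. For $j=0,1,2$, the three data of $\Pi_j$ are also constants independent of $\sigma$. They have the forms $(+,0,0)$, $(+,+,0)$, and $(+,+,+)$, where $+$ stands for a positive number. Hence there are real numbers $x_0,x_1,x_2$ such that $\nu$ and $\sum x_j\Pi_j$ have the same image on every chord. For small $\tau>0$,

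$$\Pi'=\Big(\Pi-\tau\sum_{j=0}^2x_j\Pi_j\Big)+\tau\nu\tag{5.8}$$

is a sum of two positive measures and has total mass one. Under $\Pi'$, the crossings with every chord form a Poisson process of intensity $\mu$.

To a family of hyperplanes, associate the product of functions equal to $\pm1$ on their two sides. To a convex set $U$, associate $1-2\cdot\mathbf 1_U$. Multiply by an independent fair sign. The resulting function $f$ changes sign exactly at the crossings, so its sections are telegraph signals.

Finally, $\nu$ gives positive mass to the copies of $U_2$ with ratio in $[1,2r_1]$ and center within $1/4$ of the center of $\Omega$. These copies lie in $\Omega$, and the similarity is independent of the signs in (5.2). Lemma 6 gives (5.3). □

## 6. Application to images.

For $d=\beta=2$, the results can be summarized as follows. The second column gives the supremum of the $\rho$ such that $D(R)=O(R^{-\rho})$ for every image of the class.

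| Information on the lines of the image | Exponent |
|---|---|
| bounded by 1, with $(H_1)$: single jumps | $1$ |
| bounded by 1, with $(H_2)$: also pairs | $3/2$ |
| bounded by 1, with $(H_3)$: also triples | $2$ |
| Poisson sections | $2$ |
| every section a telegraph signal | $2$ |

The one-dimensional model thus determines the compression exponent of the class. That exponent is the one of images with $C^2$ edges, twice what wavelets achieve on them.

*Remarks.*

- Rows and columns alone are not sufficient. Take $\psi_1$ from (5.2), supported in $[0,1/4]$ with $|\psi_1|,|\psi_1'|\le1/10$. Let the image change sign across the curves $y=w+\psi_1^{(i)}(w)+\tau_i$, where the $\tau_i$ form a homogeneous Poisson process on $\mathbb R$ and the $\psi_1^{(i)}$ are independent copies of $\psi_1$. Multiply it by an independent fair sign. Each curve meets each horizontal and each vertical line once, and $E\psi_1'=0$, so all rows and columns are telegraph signals. With positive probability, $[-2,2]$ contains a single $\tau_i$, which lies in $[1/4,1/2]$. Lemma 6 then gives $D(R)\ge cR^{-1}(\log R)^{-2}$. An experimental test of the model should therefore include oblique lines.
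- The powers of the logarithm in (4.9), (4.10), and (5.3) are not claimed to be optimal.
- Our approximations use adaptive partitions. We have not proved that keeping the largest coefficients in a fixed system, such as curvelets, reaches the same exponent under $(H_3)$.
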